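\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}
\newcommand{\ete}{\epsilon_{\mathrm{te}}}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Which attacks are directed?\\ A one-third law for adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clarysse, H\"orrmann and Yang proved that adversarial training can increase the robust error when the attack is directed at the signal. We ask which attacks behave this way. In their linear model, and for small training budgets, we give a criterion for all symmetric convex perturbation sets. The outcome is decided by the slope of a one-dimensional profile of the set, with error bounds that are uniform in the dimension. By this criterion, even imperceptible $\ell_\infty$ attacks can be directed. If the signal is spread evenly over a fraction $f$ of the coordinates, weak $\ell_\infty$ training hurts in small samples exactly when $f>1/3$. For $1/3<f<1$ there is a unique sample size at which it starts to help. We determine the full phase diagram for all $\ell_p$ attacks with $p>1$, including a phase in which training first helps and later hurts. For uneven signals, help and harm can alternate in any prescribed finite pattern.
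\end{abstract}

\section{Introduction}

Adversarial training \cite{goodfellow,madry} fits a classifier to worst-case perturbations of the data in order to lower its robust error. Clarysse, H\"orrmann and Yang \cite{chy} found that it can do the reverse. In a noiseless linear model, they proved that the robust error grows with the training budget for two perturbation sets: a segment in the signal direction, and an $\ell_1$ ball when the signal is a single coordinate. In image experiments they saw the same harm in small samples, followed by a benefit in large samples. They call the responsible attacks \emph{directed} and contrast them with imperceptible attacks.

Given a perturbation set and a signal, how can one tell whether the attack is directed? Alignment of the adversarial perturbation with the signal does not settle the matter. The Euclidean attack on a classifier close to the ground truth is almost parallel to the signal, yet training against it leaves the max-margin solution unchanged. The two examples of \cite{chy} also leave the observed crossover unexplained, since adversarial training never helps in them.

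We answer the question in the model of \cite{chy} for \emph{weak} adversarial training, where the training budget is a small, dimension-independent fraction of the class separation. Directedness turns out to be a signed number that varies with the sample size. One consequence is the following.
\begin{center}
\emph{Weak $\ell_\infty$ adversarial training hurts robust accuracy in small samples exactly when\\ an evenly spread signal occupies more than one third of the coordinates.}
\end{center}
In detail, we make three contributions.
\begin{itemize}
\item For every symmetric convex attack, we express the change in robust error through the slope of the support function averaged over rotations about the signal (Theorem~\ref{thm:main}). The same slope appears for other data distributions and losses (Theorem~\ref{thm:general}).
\item For evenly spread signals, we find the sign of the slope for every $\ell_p$ attack with $p>1$ and every sample size below the threshold for exact recovery (Theorem~\ref{thm:phase}). There is at most one crossover, and both orders occur. For general signals, the kurtosis decides the sign in small samples, and the number of crossovers is unbounded (Theorem~\ref{thm:lp}).
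\item We show that the harm can be large. With matching training and test budgets, $\ell_\infty$ adversarial training can raise the robust error from nearly $0$ to nearly $1/2$ (Theorem~\ref{thm:large}).
\end{itemize}

\section{Robust classification}

We first fix the attacks and the estimators. Throughout, $d\ge3$, $\|\cdot\|$ is the Euclidean norm, and $Z$ is a standard normal variable with distribution function $\Phi$.

\paragraph{Attacks and robust error}
An \emph{attack} is a compact convex set $T=-T\subset\R^d$. With budget $\eps$, the adversary may replace $x$ by any point of $x+\eps T$. A linear classifier $\theta$ sees the attack only through the support function
\[
h(\theta)=\max_{t\in T}\ip{\theta}{t}.
\]
Its robust error at test budget $\ete$ is $\Err(\theta;\ete)=\mathbb P\big(y\ip{\theta}{x}\le\ete h(\theta)\big)$. The case $\ete=0$ is the standard error.

\paragraph{Adversarial training}
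Given a sample $(x_i,y_i)_{i\le n}$, write $z_i=y_ix_i$. As in \cite{chy}, adversarial training with budget $\eps$ returns the robust max-margin classifier
\begin{equation}\label{eq:mm}
\theta_\eps=\argmax_{\|\theta\|\le1}\Big\{\min_i\ip{\theta}{z_i}-\eps h(\theta)\Big\}.
\end{equation}
We denote the optimal value by $\kappa_\eps$. Standard training returns $\theta_0$.

\section{Theoretical results}

This section gives the criterion for a general attack. Section~\ref{sec:lp} evaluates it for $\ell_p$ balls.

\subsection{Setting}

\paragraph{Data model}
We use the distribution of \cite{chy} with an arbitrary unit signal direction $u$. The label $y$ is a uniform sign, and
\[
x=y\mu u+\sigma g,\qquad g\sim\mathcal N(0,I-uu^\top),
\]
where $\mu,\sigma>0$ and $g$ is independent of $y$. In the notation of \cite{chy}, $\mu=r/2$. For a unit vector $\theta\ne\pm u$,
\begin{equation}\label{eq:score}
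\Err(\theta;\ete)=\Phi(-S(\theta)),\qquad
S(\theta)=\frac{\mu\ip{\theta}{u}-\ete h(\theta)}{\sigma\sqrt{1-\ip{\theta}{u}^2}}.
\end{equation}
Thus a lower \emph{score} $S$ means a higher robust error.

\paragraph{The standard solution}
Let $\tg$ be the distance from the origin to the convex hull of the noise vectors $z_i-\mu u$. When $\tg>0$, write the nearest point as $\tg\xi$. Then, as in \cite{chy} (see also Lemma~\ref{lem:dual}),
\begin{equation}\label{eq:st}
\theta_0=\rho u+b\xi,\qquad \kappa_0=\sqrt{\mu^2+\tg^2},\qquad
\rho=\frac{\mu}{\kappa_0},\qquad b=\sqrt{1-\rho^2}=\frac{\tg}{\kappa_0}.
\end{equation}
By rotation invariance, $\xi$ is uniform on the unit sphere of $u^\perp$ conditionally on $\tg$.

\paragraph{The profile of an attack}
For $\xi$ uniform on that sphere, define
\[
W(s)=\E\,h\big(su+\sqrt{1-s^2}\,\xi\big),\qquad -1\le s\le1.
\]
This is the average vulnerability of the classifiers whose cosine with the ground truth is $s$. It is locally Lipschitz on $(-1,1)$, hence differentiable almost everywhere. The Euclidean ball has $W\equiv1$. The directed attack $T=[-u,u]$ of \cite{chy} has $W(s)=|s|$.

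\paragraph{Helping and hurting}
In asymptotic statements, $\mu$ and $\sigma$ are fixed, $d\to\infty$ and $n/d\to\alpha\in(0,2)$. Gardner's capacity formula \cite{gardner}, proved in \cite{st,stojnic}, states that $\tg\to\sigma k(\alpha)$ in probability, where $k(\alpha)>0$ solves $\alpha\,\E(k+Z)_+^2=1$. Hence $\rho$ converges to
\[
\rho(\alpha)=\frac{\mu}{\sqrt{\mu^2+\sigma^2k(\alpha)^2}},
\]
an increasing bijection from $(0,2)$ to $(0,1)$. For $\alpha>2$, standard training returns $u$ exactly with probability tending to one.

We say that weak adversarial training \emph{hurts at $\alpha$} if there are $\eps_0,c>0$, independent of $d$, such that for all fixed $\etr\in(0,\eps_0]$ and $\ete\in[0,\eps_0]$,
\[
\mathbb P\big(\Err(\theta_{\etr};\ete)-\Err(\theta_0;\ete)\ge c\,\etr\big)\longrightarrow1.
\]
It \emph{helps at $\alpha$} if the same holds with the two classifiers exchanged. Both notions include matching budgets $\etr=\ete$. The constants may depend on $\alpha$.

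\subsection{Main results}

Our first result is non-asymptotic. It involves the quantity
\[
\omega(\lambda)=\frac1\lambda\sup_{|s-\rho|\le\lambda,\ |s|\le1}\big|W(s)-W(\rho)-W'(\rho)(s-\rho)\big|,
\]
which tends to zero with $\lambda$ whenever $W'(\rho)$ exists.

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1)$ there is a constant $C$ with the following property. Let $T$ be any attack contained in the Euclidean unit ball. Condition on a value of $\tg$ for which $b\ge\beta$ and $W'(\rho)$ exists, and fix $\lambda\in(0,\beta)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $0<\etr\le\mu/C$ and $0\le\ete\le\mu$,
\begin{equation}\label{eq:main}
S(\theta_{\etr})-S(\theta_0)=-\frac{\etr}{\sigma\tg}\Big[\big(\mu-\ete\rho W(\rho)\big)W'(\rho)-\ete V+\mu R\Big]
\end{equation}
for some $V\in[0,1-W(\rho)^2]$ and
\[
|R|\le C\bigg(\lambda+\omega(\lambda)+\frac1\lambda\Big(\frac{\etr}{\mu}+\sqrt{\frac{\log(6/\delta)}{d}}\Big)\bigg).
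\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $T=[-u,u]$, the exact score found in \cite{chy} is
\begin{equation}\label{eq:chy}
\frac{(\mu-\etr)(\mu-\ete)}{\sigma\tg},
\end{equation}
which agrees with \eqref{eq:main} for $V=1-\rho^2$ and $R=0$. In general, once the remainder is small, the sign of $W'(\rho)$ decides the outcome. If $W'(\rho)<0$, a small training budget lowers the robust error at every test budget up to $\mu$. If $W'(\rho)>0$, it raises the robust error at every test budget
\begin{equation}\label{eq:range}
\ete<\frac{\mu\,W'(\rho)}{1-W(\rho)^2+\rho W(\rho)W'(\rho)},\qquad \ete\le\mu.
\end{equation}
We therefore take $W'(\rho)$ as the measure of how directed an attack is.

The simplest case is an attack that can barely move a classifier fitted to pure noise.

\begin{corollary}\label{cor:thin}
Consider attacks contained in the Euclidean unit ball such that, as $d\to\infty$, $W(0)\to0$ and $h(u)$ tends to a positive limit. Then weak adversarial training hurts at every $\alpha\in(0,2)$.
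\end{corollary}

The condition $W(0)\to0$ holds if $T$ spans $o(d)$ dimensions or is the convex hull of $e^{o(d)}$ points. This covers both examples of \cite{chy}. It also covers a segment at any fixed angle less than $90^\circ$ to the signal, so good alignment is not necessary for harm.

\subsection{Proof idea: two components of every attack}

Let $O$ be a uniformly random orthogonal map that fixes $u$. The averaged support function is $\bar h(\theta)=\E\,h(O\theta)=\|\theta\|\,W(\ip{\theta}{u}/\|\theta\|)$, and
\begin{equation}\label{eq:split}
\nabla\bar h(\theta_0)=\big(W(\rho)-\rho W'(\rho)\big)\,\theta_0+W'(\rho)\,u.
\end{equation}
Since $\nabla h(\theta_0)$ is the worst perturbation for $\theta_0$, this splits the average perturbation into two parts. The first is parallel to the classifier, like a Euclidean attack. It lowers all margins equally and does not move the solution. The second is the directed attack of \cite{chy} with signed strength $W'(\rho)$. When that strength is negative, the adversary in effect adds signal to the training data.

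To make this uniform in $d$, we must handle the fact that both the support vectors and the worst perturbation change with the budget. We show that the worst perturbation for $\theta_\eps$ is nearly worst for $\theta_0$. Convexity then determines its signal component from just three values of $h$, and these values concentrate around the profile.

\subsection{Generality of the results}

Identity \eqref{eq:split} uses only symmetry about $u$, so it also gives exact derivatives for other data and losses. Fix arbitrary $z_1,\dots,z_n\in\R^d$ and train on $Oz_1,\dots,Oz_n$. Let $\rho_\eps$ be the cosine between $u$ and the output at budget $\eps$. For both estimators below, $\rho=\rho_0$ does not depend on $O$.

\begin{theorem}\label{thm:general}
Let $T$ be any attack. Assume that $\rho\in(0,1)$ and that $h$ is differentiable at almost every unit vector with cosine $\rho$, as is true for almost every $\rho$.
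\begin{enumerate}
\item Suppose that $\kappa_0>0$. Let $I$ index the unrotated points that attain the margin, and suppose that $\kappa_0\theta_0$ is a convex combination of them with positive weights. Then the estimator \eqref{eq:mm} satisfies
\[
\frac{d}{d\eps}\E\rho_\eps\Big|_{0+}=-\frac{\operatorname{dist}(u,\operatorname{span}\{z_i:i\in I\})^2}{\kappa_0}\,W'(\rho).
\]
\item Let the loss $\ell\ge0$ be convex and $C^2$ with $\ell'<0$, and let $\Lambda>0$. The minimizer of $\sum_i\ell(\ip{w}{Oz_i}-\eps h(w))+\frac\Lambda2\|w\|^2$ satisfies
\[
\frac{d}{d\eps}\E\rho_\eps\Big|_{0+}=c_0W(\rho)-c_1W'(\rho).
\]
Here $c_0$ is the derivative for the Euclidean unit ball, and $c_1>0$ does not depend on $T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. By conditioning on the sample up to rotation, the theorem applies to any distribution that is symmetric about $u$. For such a distribution, the robust error is a function $\mathcal E(\ip{\theta}{u},\ete h(\theta))$. If $\mathcal E$ is $C^1$, the error gap at matching budgets $\eps$ is $\partial_1\mathcal E(\rho,0)(\rho_\eps-\rho)+o(\eps)$. For an isotropic Gaussian mixture, for example, $\partial_1\mathcal E<0$, so part 1 gives the same sign rule for the expected gap.

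\section{Norm-bounded attacks}\label{sec:lp}

We now return to the data model of \cite{chy} and the estimator \eqref{eq:mm}. The proofs for this section are in Appendix~\ref{app:lp}.

Let $1<p\le\infty$ and $1/p+1/q=1$. Let $T$ be the $\ell_p$ ball of radius $d^{1/p-1/2}$, so that
\[
h(\theta)=\Big(\frac1d\sum_j|\sqrt d\,\theta_{[j]}|^q\Big)^{1/q}.
\]
For $p=\infty$, the adversary changes each coordinate by at most $\eps/\sqrt d$, which is negligible next to noise of size $\sigma$. We assume that the entries of $\sqrt d\,u$ are uniformly bounded and that their empirical law converges to the law of a variable $U$. Thus $\E U^2=1$.

\subsection{General signals}

With $Z$ independent of $U$, set
\[
W_U(\rho)=\big(\E|\rho U+\sqrt{1-\rho^2}\,Z|^q\big)^{1/q}.
\]

\begin{theorem}\label{thm:lp}
The following statements hold.
\begin{enumerate}
\item Weak adversarial training hurts at $\alpha$ if $W_U'(\rho(\alpha))>0$ and helps if $W_U'(\rho(\alpha))<0$.
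\item As $\rho\to0$,
\[
W_U'(\rho)=\tfrac16(\E|Z|^q)^{1/q}\,(q-2)\,(\E U^4-3)\,\rho^3+O(\rho^5).
\]
\item Suppose that $q$ is not an even integer. For any disjoint finite sets $A_+,A_-\subset(0,2)$, there is a finitely supported $U$ for which weak adversarial training hurts at every $\alpha\in A_+$ and helps at every $\alpha\in A_-$.
\end{enumerate}
\end{theorem}

In small samples, an attack with $p>2$ is therefore directed if the entries of the signal have smaller kurtosis than a Gaussian. For $p<2$ it is directed if they have larger kurtosis. Part 3 shows that, even for the $\ell_\infty$ attack, no general rule places the harm before the benefit.

\subsection{The one-third law}

Evenly spread signals behave much more rigidly. We say that the signal is \emph{flat with density $f\in(0,1]$} if $|U|=f^{-1/2}$ with probability $f$ and $U=0$ otherwise.

\begin{theorem}\label{thm:phase}
Let the signal be flat with density $f$. If $p=2$ or $(p,f)=(4/3,1/3)$, then $W_U$ is constant. In all other cases, weak adversarial training behaves as follows as $\alpha$ increases from $0$ to $2$.
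\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Attack & Density & Effect on robust accuracy\\
\midrule
$2<p\le\infty$ & $f\le1/3$ & helps throughout\\
 & $1/3<f<1$ & hurts, then helps\\
 & $f=1$ & hurts throughout\\
\midrule
$1<p<2$ & $f\le\min\{1/3,\,p-1\}$ & hurts throughout\\
 & $p-1<f<1/3$ & hurts, then helps\\
 & $1/3<f<p-1$ & helps, then hurts\\
 & $f\ge\max\{1/3,\,p-1\}$ & helps throughout\\
\bottomrule
\end{tabular}
\end{center}
In each row with two effects, $W_U'$ has a unique zero $\rho_*=\rho_*(p,f)$ in $(0,1)$. The first effect holds for all $\alpha<\alpha_*$ and the second for all $\alpha>\alpha_*$, where $\rho(\alpha_*)=\rho_*$.
\end{theorem}

The second row gives a crossover in the order observed on images in \cite{chy}, within their own linear model. For $p=\infty$, the crossover is easy to locate. With $m=\rho/\sqrt{1-\rho^2}$, direct differentiation gives
\[
W_U'(\rho)=\sqrt f\,\big(2\Phi(m/\sqrt f)-1\big)-\sqrt{2/\pi}\;m\big(1-f+fe^{-m^2/(2f)}\big).
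\]
For $f=1/2$, it occurs when $\mu/\tg\approx1.6$. For $f=1$ and $\rho=0.8$, the range \eqref{eq:range} of affected test budgets extends to about $0.71\mu$.

\subsection{Large budgets}

For a fully spread signal with little noise, the $\ell_\infty$ attack reproduces the directed attack at every training budget below $\mu$.

\begin{theorem}\label{thm:large}
Let $p=\infty$ and $u\in\{\pm d^{-1/2}\}^d$. Fix $\mu>0$ and $\alpha\in(0,2)$.
\begin{enumerate}
\item For every $\etr\in[0,\mu)$ there is $c>0$ such that the following holds for all sufficiently small $\sigma$. With probability tending to one, $S(\theta_{\etr})$ is within $e^{-c/\sigma^2}$ of \eqref{eq:chy} for all $\ete\in[0,\mu]$.
\item For every $\delta\in(0,1/2)$ there are $\sigma>0$ and $\eps\in(0,\mu)$ such that, with probability tending to one,
\[
\Err(\theta_0;\eps)\le\delta\qquad\text{and}\qquad\Err(\theta_\eps;\eps)\ge\tfrac12-\delta.
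\]
\end{enumerate}
\end{theorem}

Since $h(u)=1$ and $\eps<\mu$, the ground truth has zero robust error in part 2.

\section{Related work}

\paragraph{Harm from adversarial training}
The closest work is \cite{chy}, from which we take the model, the comparison of the two estimators and the formula \eqref{eq:chy}. Earlier results show that adversarial training can raise the standard error \cite{tsipras,raghunathan}, and that its test error need not decrease with the sample size \cite{min}. De Bartolomeis et al.\ \cite{debart} measure the alignment of a perturbation set with the signal in their study of certified training. By \eqref{eq:split}, our slope is the alignment that remains once the component along the classifier is discounted.

\paragraph{Exact asymptotics}
Javanmard and Soltanolkotabi \cite{js}, Taheri et al.\ \cite{taheri}, Tanner et al.\ \cite{tanner} and Vilucchio et al.\ \cite{vilucchio} characterize the limiting errors of adversarial training in Gaussian models with $\ell_p$ or ellipsoidal attacks. Their results cover large budgets and express the errors through implicit scalar problems. In particular, \cite{js} observes that $\ell_1$ and $\ell_\infty$ training lower the standard accuracy on separable data, and \cite{tanner} identifies directions that can be defended at no cost in accuracy. To our knowledge, these works give no sign criterion for general attacks, no density threshold and no count of crossovers.

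\paragraph{Techniques}
Expansions of robust estimators in the budget appear in \cite{deng,bartl}, and \cite{gotoh} uses such an expansion to compare out-of-sample performance. Averaging a support function about an axis is the classical Minkowski--Blaschke symmetrization \cite{bgg}. Kurtosis plays the same leading-order role in independent component analysis \cite{ica}. The sign counting behind Theorem~\ref{thm:phase} follows the spirit of total positivity \cite{karlin} and of its use in moment comparison \cite{ent}.

\section{Future work}

Apart from Theorem~\ref{thm:large}, our results require a small training budget. The admissible budget does not shrink with the dimension, but it does shrink near a crossover and as $\alpha$ approaches $0$ or $2$. We have not determined how the phase diagram deforms at larger budgets.

Our analysis is also limited to linear classifiers and to perturbation sets that do not depend on the input, which excludes masks and blur. It suggests an experiment for neural networks: fix the total signal energy and an $\ell_\infty$ budget, and vary the fraction of the image that carries the signal.

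\begin{thebibliography}{99}\small
\bibitem{bartl} D. Bartl, S. Drapeau, J. Ob\l\'oj and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A}, 2021.
\bibitem{bgg} G. Bianchi, R. J. Gardner and P. Gronchi. Symmetrization in geometry. \emph{Adv. Math.}, 2017.
\bibitem{chy} J. Clarysse, J. H\"orrmann and F. Yang. Why adversarial training can hurt robust accuracy. arXiv:2203.02006, 2022.
\bibitem{debart} P. De Bartolomeis, J. Clarysse, A. Sanyal and F. Yang. How robust accuracy suffers from certified training with convex relaxations. arXiv:2306.06995, 2023.
\bibitem{deng} Z. Deng, C. Dwork, J. Wang and L. Zhang. Interpreting robust optimization via adversarial influence functions. \emph{ICML}, 2020.
\bibitem{ent} A. Eskenazis, P. Nayar and T. Tkocz. Sharp comparison of moments and the log-concave moment problem. \emph{Adv. Math.}, 2018.
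\bibitem{gardner} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 1988.
\bibitem{goodfellow} I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. \emph{ICLR}, 2015.
\bibitem{gotoh} J. Gotoh, M. J. Kim and A. E. B. Lim. A data-driven approach to beating SAA out-of-sample. Preprint, 2021.
\bibitem{ica} A. Hyv\"arinen and E. Oja. Independent component analysis: algorithms and applications. \emph{Neural Networks}, 2000.
\bibitem{js} A. Javanmard and M. Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213, 2020.
\bibitem{karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{min} Y. Min, L. Chen and A. Karbasi. The curious case of adversarially robust models: more data can help, double descend, or hurt generalization. arXiv:2002.11080, 2020.
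\bibitem{raghunathan} A. Raghunathan, S. M. Xie, F. Yang, J. Duchi and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. \emph{ICML}, 2020.
\bibitem{st} M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 2003.
\bibitem{stojnic} M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.
\bibitem{taheri} H. Taheri, R. Pedarsani and C. Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
\bibitem{tanner} K. Tanner, M. Vilucchio, B. Loureiro and F. Krzakala. A high dimensional statistical model for adversarial training: geometry and trade-offs. arXiv:2402.05674, 2024.
\bibitem{tsipras} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner and A. Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
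\bibitem{vilucchio} M. Vilucchio, N. Tsilivis, B. Loureiro and J. Kempe. On the geometry of regularization in adversarial training: high-dimensional asymptotics and generalization bounds. arXiv:2410.16073, 2024.
\end{thebibliography}

\appendix

\section{Theoretical statements for general attacks}\label{app:main}

We state three lemmas, deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:thin}, and then prove the lemmas. Let $K$ be the convex hull of the $z_i$. The first lemma is the usual duality for max-margin classifiers and holds for any data.

\begin{lemma}\label{lem:dual}
If $\kappa_\eps>0$, then $\theta_\eps$ is unique and $w_\eps=\kappa_\eps\theta_\eps$ is the point of $K-\eps T$ nearest to the origin. If $\eps>0$ and $w_\eps=z-\eps t$ with $z\in K$ and $t\in T$, then $z$ minimizes $\ip{\theta_\eps}{\cdot}$ on $K$ and $t\in\partial h(\theta_\eps)$. Moreover, $h(\theta_\eps)$ is non-increasing in $\eps$.
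\end{lemma}

The second lemma is deterministic. With $\xi$ as in \eqref{eq:st}, write $\theta(\psi)=u\cos\psi+\xi\sin\psi$ and $\varphi=\arccos\rho$, so that $\theta_0=\theta(\varphi)$. Put $h_0=h(\theta_0)$, and choose $t_0\in T$ with $\ip{\theta_0}{t_0}=h_0$.

\begin{lemma}\label{lem:det}
For all $L\ge1$ and $\beta\in(0,1)$ there is a constant $C$ with the following property. Let $T$ be any attack. Suppose that $\|t_0\|\le L$, $b\ge\beta$, $\lambda\in(0,\beta)$, and that some numbers $\chi,\zeta$ satisfy
\begin{equation}\label{eq:three}
\big|h(\theta(\varphi\mp\lambda))-h_0\mp b\chi\sin\lambda\big|\le\zeta
\end{equation}
for both choices of sign. Then for all $0<\eps\le\mu/C$ and $0\le\ete\le\mu$,
\[
S(\theta_\eps)-S(\theta_0)=-\frac{\eps}{\sigma\tg}\big[(\mu-\ete\rho h_0)\chi-\ete V+\mu R\big],
\]
where $0\le V\le\|t_0\|^2-h_0^2$ and $|R|\le C\big(\lambda+(\zeta+\eps/\mu)/\lambda\big)$.
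\end{lemma}

\begin{lemma}\label{lem:limit}
Let $n/d\to\alpha\in(0,2)$. Suppose that $\|t_0\|\le L$ with probability tending to one, for a constant $L$. Suppose also that there is a function $W_\infty$ such that $h(\theta(\psi_d))\to W_\infty(\cos\psi)$ in probability whenever $\psi_d\to\psi\in(0,\pi)$ in probability. If $\chi=W_\infty'(\rho(\alpha))$ exists, then weak adversarial training hurts at $\alpha$ when $\chi>0$ and helps when $\chi<0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Given $\tg$, the angles $\psi\in\{\varphi-\lambda,\varphi,\varphi+\lambda\}$ are fixed and lie in $(0,\pi)$. For each of them, $h(\theta(\psi))$ is a $1$-Lipschitz function of $\xi$ with mean $W(\cos\psi)$. Such a function deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$, for an absolute constant $c>0$ \cite[Theorem~5.1.4]{vershynin}. Hence, with probability at least $1-\delta$, all three deviations are at most $s_0=\sqrt{\log(6/\delta)/(cd)}$.

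Since $W\circ\cos$ is $1$-Lipschitz, $|W'(\rho)|\le1/\beta$. Also,
\[
\cos(\varphi\mp\lambda)-\rho=\pm b\sin\lambda-\rho(1-\cos\lambda),
\]
and the left side has absolute value at most $\lambda$. Thus \eqref{eq:three} holds with $\chi=W'(\rho)$ and $\zeta=\lambda\omega(\lambda)+\lambda^2/\beta+2s_0$. Apply Lemma~\ref{lem:det} with $L=1$. Replacing $h_0$ by $W(\rho)$ and truncating $V$ at $1-W(\rho)^2$ changes $R$ by at most $(2+1/\beta)s_0$. \qed

\subsection{Proof of Corollary~\ref{cor:thin}}

Let $a>0$ be the limit of $h(u)$. As $h$ is a seminorm, $\big|h(\theta(\psi))-|\cos\psi|\,h(u)\big|\le h(\xi)$. The right side has mean $W(0)\to0$. Lemma~\ref{lem:limit} therefore applies with $L=1$ and $W_\infty(s)=a|s|$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

The objective in \eqref{eq:mm} equals $\min_{x\in K-\eps T}\ip{\theta}{x}$. If $w$ is the nearest point of $K-\eps T$, the objective is at most $\ip{\theta}{w}\le\|w\|$. In particular $w\neq0$. The projection inequality $\ip{w}{x}\ge\|w\|^2$ on $K-\eps T$ shows that $w/\|w\|$ attains the bound, and no other vector can.

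If $w=z-\eps t$, then $\ip{\theta_\eps}{z}-\eps\ip{\theta_\eps}{t}=\kappa_\eps$. This forces equality in both $\ip{\theta_\eps}{z}\ge\min_i\ip{\theta_\eps}{z_i}$ and $\ip{\theta_\eps}{t}\le h(\theta_\eps)$. Finally, adding the optimality inequalities for two budgets $\eps,\eps'$ gives $(\eps'-\eps)(h(\theta_{\eps'})-h(\theta_\eps))\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:det}}

Put $\eta=\eps/\kappa_0\le\eps/\mu$. All implied constants depend only on $L$ and $\beta$, and we may assume that $\eta$ is small in terms of them.

\paragraph{Step 1: the solution moves little.}
Let $A_0=\kappa_0-\eps h_0\ge\kappa_0/2$. This is the value of the objective at $\theta_0$, so $\kappa_\eps>0$. Decompose
\[
w_\eps=A\theta_0+v,\qquad t_0=h_0\theta_0+t_\perp,\qquad v,t_\perp\perp\theta_0.
\]
Every point of $K-\eps T$ has inner product at least $A_0$ with $\theta_0$, so $A\ge A_0$. The projection inequality at the point $w_0-\eps t_0=A_0\theta_0-\eps t_\perp$ reads
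\[
A(A-A_0)+\|v\|^2\le-\eps\ip{v}{t_\perp}.
\]
It follows that
\begin{equation}\label{eq:step1}
\|v\|\le\eps\|t_\perp\|,\qquad 0\le A-A_0=O(\eps\eta),\qquad \theta_\eps=\theta_0+v/\kappa_0+O(\eta^2).
\end{equation}
By Lemma~\ref{lem:dual}, $h_0\ge h(\theta_\eps)\ge\ip{\theta_\eps}{t_0}\ge h_0-\eta\|t_\perp\|^2-O(\eta^2)$. Hence
\begin{equation}\label{eq:hchange}
h(\theta_\eps)-h_0=-\eta V+O(\eta^2)\quad\text{for some }V\in[0,\|t_0\|^2-h_0^2].
\end{equation}

\paragraph{Step 2: three values of $h$ locate the perturbation.}
Write $w_\eps=z-\eps t$ with $z\in K$ and $t\in T$. Since $\ip{\theta_0}{z}\ge\kappa_0$, we have $A\ge\kappa_0-\eps\ip{\theta_0}{t}$. By \eqref{eq:step1},
\begin{equation}\label{eq:near}
0\le h_0-\ip{\theta_0}{t}\le(A-A_0)/\eps=O(\eta).
\end{equation}
Let $e=bu-\rho\xi$. This is a unit vector orthogonal to $\theta_0$, and $\theta(\varphi\mp\lambda)=\theta_0\cos\lambda\pm e\sin\lambda$. From $t\in T$, \eqref{eq:three} and \eqref{eq:near} we obtain
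\[
\pm\ip{e}{t}\sin\lambda\le h(\theta(\varphi\mp\lambda))-\ip{\theta_0}{t}\cos\lambda
\le\pm b\chi\sin\lambda+\zeta+O(\lambda^2+\eta).
\]
The two signs together give
\begin{equation}\label{eq:et}
\ip{e}{t}=b\chi+O\big(\lambda+(\zeta+\eta)/\lambda\big).
\end{equation}

\paragraph{Step 3: the change in the score.}
Every point of $K$ has inner product $\mu$ with $u$, so $\ip{u}{w_\eps-w_0}=-\eps\ip{u}{t}$. Substituting $u=\rho\theta_0+be$ yields
\[
\rho(A-\kappa_0)+b\ip{e}{v}=-\eps\rho\ip{\theta_0}{t}-\eps b\ip{e}{t}.
\]
By \eqref{eq:step1} and \eqref{eq:near}, the first term on each side is $-\eps\rho h_0+O(\eps\eta)$. Thus $\ip{e}{v}=-\eps\ip{e}{t}+O(\eps\eta)$, and
\begin{equation}\label{eq:rchange}
\ip{\theta_\eps}{u}-\rho=-\eta b\ip{e}{t}+O(\eta^2).
\end{equation}
The left side is also $O(\eta)$ by \eqref{eq:step1}.

By \eqref{eq:score}, $\sigma S(\theta)=G(\ip{\theta}{u},h(\theta))$ with $G(s,a)=(\mu s-\ete a)/\sqrt{1-s^2}$. At $(\rho,h_0)$, the partial derivatives of $G$ are $(\mu-\ete\rho h_0)/b^3$ and $-\ete/b$. Its second derivatives nearby are $O(\mu)$. Taylor's formula with \eqref{eq:hchange} and \eqref{eq:rchange} gives
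\[
\sigma\big(S(\theta_\eps)-S(\theta_0)\big)=-\frac\eta b\Big[(\mu-\ete\rho h_0)\frac{\ip{e}{t}}b-\ete V+O(\mu\eta)\Big].
\]
It remains to insert \eqref{eq:et} and $\eta/b=\eps/\tg$. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}

Take $\beta=\frac12\sqrt{1-\rho(\alpha)^2}$. Since $\rho\to\rho(\alpha)$ and $W_\infty$ is differentiable there, there is a deterministic function $\zeta(\lambda)=o(\lambda)$ such that, for each fixed $\lambda$, \eqref{eq:three} holds with probability tending to one. Choose first $\lambda$ and then $\eps_0$ so small that the bracket in Lemma~\ref{lem:det} is within $\mu|\chi|/2$ of $\mu\chi$ whenever $\etr,\ete\le\eps_0$.

With probability tending to one, the score then changes by at least a constant multiple of $\etr$, with the sign of $-\chi$. Moreover, $S(\theta_0)$ stays in a bounded interval, and $\Phi'$ is bounded below on bounded intervals. The claim follows from \eqref{eq:score}. \qed

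\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Rotating the data by $O$ has the same effect on $\rho_\eps$ as keeping the data fixed and replacing $h$ by $h_O=h\circ O$. We take the second view and let $\theta_0$ be the normalized standard solution. Almost surely, $t_O=\nabla h_O(\theta_0)$ exists, and then subgradients of $h_O$ at points tending to $\theta_0$ converge to $t_O$. Dominated convergence and \eqref{eq:split} give
\begin{equation}\label{eq:avg}
\E\,h_O(\theta_0)=W(\rho),\qquad \E\,t_O=W(\rho)\theta_0+W'(\rho)(u-\rho\theta_0).
\end{equation}
In both parts we show that $\|w_\eps-w_0\|=O(\eps)$ uniformly in the rotation, which justifies differentiating under the expectation.

\paragraph{Proof of 1.}
Step 1 in the proof of Lemma~\ref{lem:det} does not use the data model, and it gives the uniform bound. Write $w_\eps=z_\eps-\eps t_\eps$ as in Lemma~\ref{lem:dual}. Let $F$ be the convex hull of $\{z_i:i\in I\}$. For small $\eps$, all minimizers of $\ip{\theta_\eps}{\cdot}$ on $K$ lie in $F$. Since $z_\eps\to w_0$, and $w_0$ is in the relative interior of $F$, so is $z_\eps$. Hence $\ip{\theta_\eps}{\cdot}$ is constant on $F$.

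Let $\Pi$ be the orthogonal projection onto $(F-F)^\perp$. Then $w_\eps=\Pi w_\eps=w_0-\eps\Pi t_\eps$, and $t_\eps\to t_O$. After normalization,
\[
\theta_\eps=\theta_0-\eps\,Qt_O/\kappa_0+o(\eps),
\]
where $Q=\Pi-\theta_0\theta_0^\top$ is the projection onto $\{z_i:i\in I\}^\perp$. As $Q\theta_0=0$, \eqref{eq:avg} gives $\E\ip{u}{Qt_O}=\|Qu\|^2W'(\rho)$.

\paragraph{Proof of 2.}
Now let $w_\eps$ denote the minimizer. Comparison with $w=0$ shows that it is uniformly bounded. For some $t_\eps\in\partial h_O(w_\eps)$,
\[
\sum_i\ell'\big(\ip{w_\eps}{z_i}-\eps h_O(w_\eps)\big)(z_i-\eps t_\eps)+\Lambda w_\eps=0.
\]
The gradient of the unperturbed objective at $w_\eps$ is therefore $O(\eps)$, and strong convexity gives the uniform bound.

Write $\ell_i',\ell_i''$ for the derivatives at $\ip{w_0}{z_i}$. Put $H=\Lambda I+\sum_i\ell_i''z_iz_i^\top$ and $a=-\sum_i\ell_i'>0$. Linearizing the last display gives
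\[
H\dot w=h_O(w_0)\sum_i\ell_i''z_i-a\,t_O,\qquad \dot\rho=\frac{\ip{u-\rho\theta_0}{\dot w}}{\|w_0\|},
\]
where dots denote right derivatives at $\eps=0$. For the Euclidean ball, $h_O(\theta_0)=1$ and $t_O=\theta_0$. By \eqref{eq:avg}, the claim holds with $c_1=a\ip{u-\rho\theta_0}{H^{-1}(u-\rho\theta_0)}/\|w_0\|>0$. \qed

\section{Theoretical statements for norm-bounded attacks}\label{app:lp}

For $\rho\in(0,1)$, write $b=\sqrt{1-\rho^2}$ and
\[
X_\rho=\rho U+bZ,\qquad m_q=\E|Z|^q,\qquad M_q(\rho)=\E|X_\rho|^q/m_q.
\]
Since $W_U=(m_qM_q)^{1/q}$, the derivatives $W_U'$ and $M_q'$ have the same sign.

\subsection{Proof of Theorem~\ref{thm:lp}}

\paragraph{Proof of 1.}
We may represent $\xi$ as the normalization of $g-\ip{g}{u}u$ with $g\sim\mathcal N(0,I_d)$. This vector has length $(1+o_{\mathbb P}(1))\sqrt d$, and the entries of $\ip{g}{u}u$ are uniformly $O_{\mathbb P}(d^{-1/2})$. Let $\psi_d\to\psi$ and fix $s\ge1$. In the norm $(d^{-1}\sum_j|x_{[j]}|^s)^{1/s}$, the vector $\sqrt d\,\theta(\psi_d)$ is within $o_{\mathbb P}(1)$ of $\sqrt d\,u\cos\psi+g\sin\psi$. By the law of large numbers, its norm tends to $(\E|U\cos\psi+Z\sin\psi|^s)^{1/s}$.

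The case $s=q$ gives $h(\theta(\psi_d))\to W_U(\cos\psi)$. Next, put $x=\sqrt d\,\theta_0$. We can take $t_0$ to have entries $d^{-1/2}\operatorname{sign}(x_{[j]})(|x_{[j]}|/h_0)^{q-1}$, and the case $s=2q$ then bounds $\|t_0\|$ by a constant. Lemma~\ref{lem:limit} completes the proof.

\paragraph{Proof of 2.}
Let $H_j$ be the monic Hermite polynomials for the standard normal law. The even function $|x|^q$ has the classical coefficients $\E[|Z|^qH_{2j}(Z)]=m_q\,q(q-2)\cdots(q-2j+2)$. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\frac{\E|\rho x+bZ|^q}{m_q}=1+\sum_{j\ge1}\frac{q(q-2)\cdots(q-2j+2)}{(2j)!}\,\rho^{2j}H_{2j}(x).
\end{equation}
By the bound $|H_j(x)|\le C\sqrt{j!}\,e^{x^2/4}$, the series and its derivatives in $\rho$ converge locally uniformly on $(-1,1)\times\R$. Put $x=U$ and take expectations. Since $\E H_2(U)=0$ and $\E H_4(U)=\E U^4-3$,
\[
M_q'(\rho)=\tfrac16q(q-2)(\E U^4-3)\rho^3+O(\rho^5),\qquad M_q(\rho)=1+O(\rho^4).
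\]
The chain rule gives the claim.

\paragraph{Proof of 3.}
Let $\rho_1,\dots,\rho_r$ be the distinct values $\rho(\alpha)$ for $\alpha\in A_+\cup A_-$. Let $F_i(x)$ be the derivative of \eqref{eq:mehler} in $\rho$ at $\rho_i$, and let $F_0(x)=x^2-1$. These functions are continuous and have Gaussian mean zero.

They are also linearly independent. Indeed, no coefficient in \eqref{eq:mehler} vanishes, because $q$ is not an even integer. Thus $\sum_{i=0}^ra_iF_i=0$ implies $\sum_{i=1}^ra_i\rho_i^{2j-1}=0$ for all $j\ge2$. The Vandermonde determinant gives $a_1=\dots=a_r=0$, and then $a_0=0$.

Consequently, every nontrivial linear combination of the $F_i$ takes both signs. By the supporting hyperplane theorem, the origin is interior to the convex hull of $\{(F_0(x),\dots,F_r(x)):x\in\R\}$. Hence there is a finitely supported $U$ with $\E F_0(U)=0$ for which the numbers $M_q'(\rho_i)=\E F_i(U)$ have any prescribed signs. Its law is the limiting empirical law of a sequence of signals, so part 1 applies. \qed

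\subsection{Proof of Theorem~\ref{thm:phase}}

We show that, for fixed $q$, all zeros of $M_q'$ are crossed in the same direction. To do so, we let the exponent $q$ vary as well.

\paragraph{Step 1: a series and a recurrence.}
Put $\nu=(q+1)/2$ and $\tau=\rho^2/(2fb^2)$, and write $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$. Given $U\neq0$, the noncentral chi-square variable $X_\rho^2/b^2$ is a chi-square variable with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $\tau$. Therefore
\begin{equation}\label{eq:series}
M_q(\rho)=b^q\bigg[1-f+f\sum_{j\ge0}\frac{e^{-\tau}\tau^j}{j!}\,G_j\bigg],\qquad G_j=\frac{(\nu)_j}{(1/2)_j}.
\end{equation}
The $G_j$ grow at most polynomially in $j$, locally uniformly in complex $q$. We use \eqref{eq:series} to extend $M_q$ to an entire function of $q$.

We have $G_{j+1}-G_j=qG_j/(2j+1)$, $\rho\,\partial_\rho\tau=2\tau/b^2$ and $\rho\,\partial_\rho b^q=-q\rho^2b^{q-2}$. Differentiating \eqref{eq:series} thus gives
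\begin{equation}\label{eq:D}
\rho M_q'(\rho)=qD_q(\rho),\qquad D_q(\rho)=\rho^2b^{q-2}N_\rho(\nu),
\end{equation}
where
\[
N_\rho(\nu)=-(1-f)+\sum_{j\ge0}\frac{e^{-\tau}\tau^j}{j!}\Big(\frac1{b^2(2j+1)}-f\Big)\frac{(\nu)_j}{(1/2)_j}.
\]
For $q\ge2$, Gaussian integration by parts gives $\rho\,\partial_\rho\E|X_\rho|^q=q\E|X_\rho|^q-q(q-1)\E|X_\rho|^{q-2}$. Since $m_q=(q-1)m_{q-2}$, this says that $D_q=M_q-M_{q-2}$. Both sides are entire in $q$, so the identity holds for all $q$. Together with \eqref{eq:D}, we obtain
\begin{equation}\label{eq:rec}
D_q=M_q-M_{q-2},\qquad \rho D_q'=qD_q-(q-2)D_{q-2}.
\end{equation}
Finally, $M_2\equiv1$, so $N_\rho(3/2)=0$ for every $\rho$.

\paragraph{Step 2: $N_\rho$ is strictly unimodal on $[0,\infty)$.}
Write $N_\rho(\nu)=a_0+\sum_{j\ge1}a_j(\nu)_j$. For $j\ge1$, the coefficient $a_j$ has the sign of $1/(b^2(2j+1))-f$. Hence there is $j_0\ge1$ such that $a_j>0$ for $1\le j<j_0$ and $a_j<0$ for $j>j_0$.

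For $\nu>0$ and $j\ge1$, let $P_j(\nu)=\frac d{d\nu}(\nu)_j>0$. The ratio
\[
\frac{P_{j+1}(\nu)}{P_j(\nu)}=\nu+j+\Big(\sum_{i=0}^{j-1}\frac1{\nu+i}\Big)^{-1}
\]
is strictly increasing in $\nu$. So every term with $j\ne j_0$ in the sum $N_\rho'/P_{j_0}=\sum_{j\ge1}a_jP_j/P_{j_0}$ is strictly decreasing, and the remaining term is constant. Thus $N_\rho'$ has at most one zero in $(0,\infty)$ and can only change sign from positive to negative.

In particular, if $N_\rho$ has two distinct zeros in $[0,\infty)$, then it is positive between them and negative elsewhere on $[0,\infty)$.

\paragraph{Step 3: there is at most one crossover.}
Let $q\ge1$ with $q\notin\{2,4\}$, and suppose that $D_q(\rho)=0$. Then $N_\rho$ vanishes at the distinct points $\nu$ and $3/2$. The point $\nu-1\ge0$ lies strictly between them if $q>4$, and strictly below both if $q<4$. By Step 2, $D_{q-2}(\rho)$ has the sign of $q-4$. Now \eqref{eq:rec} gives
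\begin{equation}\label{eq:cross}
D_q(\rho)=0\quad\Longrightarrow\quad\operatorname{sign}D_q'(\rho)=-\operatorname{sign}\big((q-2)(q-4)\big).
\end{equation}
All zeros of $D_q$ in $(0,1)$ are therefore simple and are crossed in the same direction. Hence there is at most one.

\paragraph{Step 4: the endpoints.}
Since $\E U^4=1/f$, Theorem~\ref{thm:lp} shows that for $f\ne1/3$, $D_q$ has the sign of $(q-2)(1-3f)$ near $\rho=0$. Near $\rho=1$ there are three cases.
\begin{itemize}
\item If $q>2$, then $D_q=M_q-M_{q-2}$ tends to $m_q^{-1}f^{1-q/2}\big(1-(q-1)f\big)$. This has the sign of $p-1-f$, because $p-1=1/(q-1)$.
\item If $1\le q<2$ and $f<1$, then all terms in the series \eqref{eq:series} for $M_{q-2}$ are nonnegative. Thus $M_{q-2}\ge(1-f)b^{q-2}\to\infty$, while $M_q$ stays bounded. Hence $D_q\to-\infty$.
\item If $1\le q<2$ and $f=1$, then $N_\rho(0)=e^{-\tau}(b^{-2}-1)>0$ and $N_\rho(3/2)=0$. By Step 2, $N_\rho>0$ on $[0,3/2)$, so $D_q(\rho)>0$ for every $\rho$.
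\end{itemize}
With Step 3, these signs give the table for $q\notin\{2,4\}$, except when $f=1/3$, or when $p<2$ and $f=p-1$. Each of these densities is a limit of densities for which $D_q$ has one fixed sign on all of $(0,1)$. By continuity in $f$, the corresponding weak inequality holds at the limit. It is strict, because by \eqref{eq:cross} any zero would be a change of sign.

For $q=2$ we have $M_2\equiv1$. For $q=4$, \eqref{eq:mehler} gives $M_4(\rho)=1+(1/f-3)\rho^4/3$, which agrees with the theorem. Part 1 of Theorem~\ref{thm:lp} and the monotonicity of $\rho(\alpha)$ now turn the signs into the stated effects. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

Here $u\in T$ and $T$ lies in the Euclidean unit ball. Thus $h$ is $1$-Lipschitz, $h(\theta)\ge\ip{\theta}{u}$, and $\kappa_a\ge\mu-a>0$ for $0\le a<\mu$. Write $k=k(\alpha)$.

\paragraph{Proof of 1.}
For $a=\etr$, let
\[
r_a=\sqrt{(\mu-a)^2+\tg^2},\qquad \vartheta_a=\frac{(\mu-a)u+\tg\xi}{r_a},\qquad \Delta_a=h(\vartheta_a)-\ip{\vartheta_a}{u}.
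\]
The vector $\vartheta_a$ is the solution found in \cite{chy} for the directed attack. Since $\min_i\ip{\xi}{z_i}=\tg$, the objective \eqref{eq:mm} at $\vartheta_a$ equals $r_a-a\Delta_a$. On the other hand, $r_a\vartheta_a=w_0-au$ lies in $K-aT$. Therefore $r_a-a\Delta_a\le\kappa_a\le r_a\ip{\theta_a}{\vartheta_a}$, which gives
\[
\|\theta_a-\vartheta_a\|^2\le\frac{2a\Delta_a}{\mu-a}.
\]
Let $s$ be the limit of $\ip{\vartheta_a}{u}$, so that $s/\sqrt{1-s^2}=(\mu-a)/(\sigma k)$. By the proof of Theorem~\ref{thm:lp}, $\Delta_a$ converges in probability to
\[
2\,\E\big(-s-\sqrt{1-s^2}\,Z\big)_+\le\sqrt{2/\pi}\,\exp\Big(-\frac{(\mu-a)^2}{2\sigma^2k^2}\Big).
\]
Hence there is $c'>0$ such that, for small $\sigma$ and with probability tending to one,
\begin{equation}\label{eq:close}
\|\theta_a-\vartheta_a\|+\big|h(\theta_a)-\ip{\vartheta_a}{u}\big|\le e^{-c'/\sigma^2}.
\end{equation}
If we replace both $\ip{\theta}{u}$ and $h(\theta)$ by $\ip{\vartheta_a}{u}$ in \eqref{eq:score}, we obtain exactly \eqref{eq:chy}. The denominator in \eqref{eq:score} is then of order $\sigma^2$. So the errors in \eqref{eq:close} are multiplied by at most a fixed power of $1/\sigma$, and part 1 holds with $c=c'/2$.

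\paragraph{Proof of 2.}
Put $B=\Phi^{-1}(1-\delta)+1$, $a=\mu(1-\delta/B)$ and $\eps=\mu-B\sigma^2k/\mu$. Take $\sigma$ small, so that in particular $a<\eps<\mu$. All of the following bounds hold with probability tending to one, at test budget $\eps$.

By part 1, $S(\theta_0)\ge B-1$, so $\Err(\theta_0;\eps)\le\delta$. By Lemma~\ref{lem:dual} and \eqref{eq:close},
\[
\ip{\theta_\eps}{u}\le h(\theta_\eps)\le h(\theta_a)\le\ip{\vartheta_a}{u}+e^{-c'/\sigma^2}.
\]
As $s\mapsto s/\sqrt{1-s^2}$ is increasing, it follows for small $\sigma$ that
\[
S(\theta_\eps)\le\frac{\mu-\eps}{\sigma}\cdot\frac{\ip{\theta_\eps}{u}}{\sqrt{1-\ip{\theta_\eps}{u}^2}}
\le\frac{\mu-\eps}{\sigma}\cdot\frac{2(\mu-a)}{\sigma k}=2\delta.
\]
Thus $\Err(\theta_\eps;\eps)\ge\Phi(-2\delta)\ge\frac12-\delta$. \qed

\end{document}
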